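# Global thresholding on the sphere beyond the linear rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A global thresholding estimator keeps or discards whole frequency bands, making the same decision at every point of the sphere. We determine the best $L^p$-risk of such estimators over Besov balls $\mathcal B^s_{r,q}$, $r\le 2\le p$, in Gaussian regression on $\mathbb S^d$, when the decisions may depend on the sample in any way. If the bands are the needlet levels, the answer is the linear rate. If the level at frequency $N$ is cut into about $N^a$ bands, the linear rate can be beaten if and only if $ap>2d$, and we find the new rates. For large $p$, a selection of entire multipoles is minimax among all estimators. The gain comes from bands that contain almost nothing but noise, and it disappears if each band is judged separately.

## 1. Introduction

This paper asks how well a spatially inhomogeneous function can be estimated by keeping or deleting whole frequency bands of the data. We observe

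$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where the $X_i$ are uniform on $\mathbb S^d$, $d\ge1$, the $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent.

Durastanti [7] studied an estimator that takes one decision per needlet level, for the $L^p$-risk over $\mathcal B^s_{r,q}$ with $p\le r$. When $p>r$, functions with narrow spikes become important. A rule that treats all locations alike then seems forced either to lose the spike or to accept noise everywhere, as a linear estimator must. We show that this is true for needlet levels and false for narrower bands.

### 1.1. An overview of the literature

Global thresholding goes back to Efromovich [10] for Fourier series and to Kerkyacharian, Picard and Tribouley [14] for wavelets. Its spherical version [7] uses the needlets of Narcowich, Petrushev and Ward [18, 19].

For $p>r$, linear estimators are suboptimal; see Donoho et al. [6]. The usual remedies act locally in space. They include coefficientwise thresholding [6], variable bandwidths [16] and shrinkage of wavelet blocks [11]. On the sphere, local thresholding was analysed by Baldi et al. [2] and Monnier [17], and block thresholding in [8].

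Narrower bands appear in the flexible-bandwidth needlets of Durastanti, Marinucci and Todino [9]. Klopp and Noskov [15] shrink entire Laplace eigenspaces and obtain $L^2$ oracle inequalities for density estimation.

### 1.2. Main results

Let $Z_\ell$ be the kernel of the projection onto the spherical harmonics of degree $\ell$. The empirical multipoles are

$$\hat P_\ell=\frac1n\sum_{i=1}^nY_iZ_\ell(\cdot,X_i).$$

For needlets with window $b$ and scale $B>1$, the $j$th empirical level $\sum_k\hat\beta_{j,k}\psi_{j,k}$ equals $\sum_\ell b^2(\ell/B^j)\hat P_\ell$.

Fix $a\in[0,1]$ and define the *bands* $I_\nu=\{\ell\ge1:\lfloor\ell^a\rfloor=\nu\}$. With $J_n=\lfloor\log_Bn^{1/d}\rfloor$, a *global rule* is an estimator

$$\hat f_\tau=\hat P_0+\sum_{j=0}^{J_n}\sum_{\nu\ge1}\tau_{j,\nu}\sum_{\ell\in I_\nu}b^2(\ell/B^j)\hat P_\ell,\tag{1}$$

where the weights $\tau_{j,\nu}$ are arbitrary statistics. For $a=0$ there is one weight per level, as in [7]. For $a=1$ every band is a single multipole.

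We consider the following classes of estimators:

- $\mathcal G_a$: rules with real weights.
- $\mathcal S_a$: shrinkage rules, with weights in $[0,1]$.
- $\mathcal T_a$: hard thresholding rules, with weights in $\{0,1\}$.
- $\mathcal S_a^{\rm sep}$, for $a>0$: shrinkage rules in which $\tau_{j,\nu}$ depends only on $\hat P_{I_\nu}=\sum_{\ell\in I_\nu}\hat P_\ell$ and the design.
- $\mathcal L$: linear estimators $\sum_iY_iw_i$, where the functions $w_i$ depend only on the design.

Throughout, $\mathcal F$ is a ball of $\mathcal B^s_{r,q}$ centred at zero, and

$$1\le r\le2\le p<\infty,\qquad1\le q\le\infty,\qquad s>d/r.$$

For a class $\mathcal C$, put

$$R_n(\mathcal C)=\inf_{\hat f\in\mathcal C}\sup_{f\in\mathcal F}\big(\mathrm E\|\hat f-f\|_p^p\big)^{1/p},$$

and let $R_n^*$ be the same infimum over all estimators. Set

$$t=s-\frac dr+\frac d2,\qquad s_a=s-\frac dr+\max\Big(\frac dp,\frac a2\Big),\qquad\alpha_a=\frac{s_a}{2s_a+d}.$$

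The symbols $\lesssim$ and $\approx$ denote bounds valid for large $n$, with constants independent of $n$ and of $f\in\mathcal F$.

**Theorem 1.1.** *For every $a\in[0,1]$,*
$$R_n(\mathcal G_a)\approx R_n(\mathcal S_a)\approx R_n^*+n^{-\alpha_a}.$$

Hard thresholding does equally well, except at low smoothness.

**Theorem 1.2.** *Let $a\in[0,1]$.*

*(i) If $ap\le2d$ or $t>d-a/2$, then $R_n(\mathcal T_a)\approx R_n^*+n^{-\alpha_a}$.*

*(ii) If $ap>2d$ and $t<d-a/2$, then*
$$R_n(\mathcal T_a)\approx R_n^*+(n\ln n)^{-s_0/(2t+4d/p-a)}.$$

*(iii) If $ap>2d$ and $t=d-a/2$, the formula in (i) holds up to a factor $\sqrt{\ln n}$.*

No improvement is possible if each band is judged separately.

**Theorem 1.3.** *For every $a\in(0,1]$, $\;R_n(\mathcal S_a^{\rm sep})\approx R_n(\mathcal L)\approx n^{-\alpha_0}$.*

It is known that

$$R_n^*=n^{-\alpha^*+o(1)},\qquad\alpha^*=\min\Big(\frac s{2s+d},\frac{s_0}{2t}\Big),\tag{2}$$

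and that local needlet thresholding attains this rate adaptively, up to logarithms; see [17], and [2] for densities. We use (2) to interpret the theorems, but not to prove them.

**Corollary 1.4.** *(i) Rules in $\mathcal T_a$ can beat all linear estimators by a power of $n$ if $ap>2d$. If $ap\le2d$, even rules in $\mathcal G_a$ gain at most a constant factor.*

*(ii) If $p>\max(4t+2,4d)$, there is a data-driven set $\hat S$ of multipoles such that $\sum_{\ell\in\hat S}\hat P_\ell$ has maximal risk of order $R_n^*$.*

### 1.3. Comparison with other results

The results of [7, 14] concern particular rules in a zone where the linear and minimax rates agree. Theorem 1.1 with $a=0$ shows that no other statistic or threshold can take levelwise thresholding past the linear rate.

The regression analogue of the rule in [15] belongs to $\mathcal S_1^{\rm sep}$. The effect found here occurs neither for such rules nor in $L^2$. To our knowledge, the transition at $ap=2d$ and the rates beyond it are new. The assertion about $\mathcal L$ is classical on the line [6], and we prove it only for completeness. Cai [3] showed that separable rules pay a logarithmic price for adaptation. In Theorem 1.3 the price is polynomial, even when the smoothness is known.

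Several ingredients have precedents.

- By results of Kashin [13] and Gluskin [12], the Kolmogorov $M$-width of the Euclidean ball in $\ell_p^K$ has order $\min(1,K^{1/p}M^{-1/2})$ for $M\le K/2$. Taking $K=N^d$ and $M=N^a$ suggests our transition. Width estimates do not prove it, because our approximating space is generated by the data and depends on $f$.
- Unbiased random rounding is the idea of Maurey's empirical method. The advantage of non-greedy choices of frequencies in $L^p$ is known in trigonometric approximation [5].
- In optics, light is focused through a random medium by switching off the channels that interfere destructively at the target [1]. Our selection of noise bands is a statistical counterpart.

Our optimal rules choose their weights with the help of a pilot estimator. They show what the form (1) permits, and are not offered as a cheaper substitute for local thresholding. When $ap\le2d$, the proofs of Theorems 1.1 and 1.2(i) also cover $2<r\le p$. We leave open the case $r>2$ with $ap>2d$, as well as $p<2$ and non-Gaussian errors.

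### 1.4. Plan of the paper

Section 2 collects the harmonic analysis. Section 3 describes the selection mechanism and the estimator. Section 4 gives examples, and Section 5 contains the proofs.

## 2. Preliminaries

### 2.1. Harmonic analysis and needlets

The sphere carries its uniform probability measure. We write $\|\cdot\|=\|\cdot\|_2$ and $1/p+1/p'=1$. For $\ell\ge1$, the space $\mathcal H_\ell$ of spherical harmonics has dimension $D_\ell\approx\ell^{d-1}$, with $D_\ell\ge2$ and $Z_\ell(x,x)=D_\ell$.

For a finite set $I$ of multipoles, let $\mathcal H_I$, $D_I$, $Z_I$ and $\hat P_I$ be the corresponding sums over $\ell\in I$. Let $h_I$ be the projection of $h$ onto $\mathcal H_I$. Then

$$\|Z_I(x,\cdot)\|^2=D_I,\qquad\|h_I\|_\infty\le D_I^{1/2}\|h_I\|.\tag{3}$$

For a sequence $v$ we write $v\hat P_I=\sum_{\ell\in I}v(\ell)\hat P_\ell$.

The window $b$ is $C^\infty$, is supported in $[B^{-1},B]$, and satisfies $\sum_{j\ge0}b^2(x/B^j)=1$ for $x\ge1$. We need two standard facts [4, 18].

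First, Nikolskii's inequality states that a polynomial $h$ of degree at most $N$ satisfies $\|h\|_{k_2}\lesssim N^{d(1/k_1-1/k_2)}\|h\|_{k_1}$ for $1\le k_1\le k_2\le\infty$. Second, for $\chi\in C_c^\infty(0,\infty)$, kernel localization gives

$$\Big\|\sum_\ell\chi(\ell/N)Z_\ell(\cdot,x_0)\Big\|_k\lesssim N^{d(1-1/k)},\qquad1\le k\le\infty.\tag{4}$$

In particular, the operators $\Delta_jf=\sum_\ell b^2(\ell/B^j)f_\ell$ are uniformly bounded on every $L^k$.

### 2.2. Besov balls and a test function

We use the norm $\|f\|_r+\|(B^{js}\|\Delta_jf\|_r)_j\|_{\ell_q}$, which is equivalent to the needlet coefficient norm [19]. By Nikolskii's inequality, every $f\in\mathcal F$ satisfies

$$\|f\|_\infty\lesssim1,\qquad\|\Delta_jf\|_p\lesssim B^{-js_0}.\tag{5}$$

Since $r\le2$, we also have $\|\Delta_jf\|\lesssim B^{-jt}$. Summing, and applying Nikolskii's inequality on dyadic ranges, gives

$$\Big\|\sum_{\ell\ge N}f_\ell\Big\|\lesssim N^{-t},\qquad\Big\|\sum_{\ell\ge N}f_\ell\Big\|_p\lesssim N^{-s_0}.\tag{6}$$

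All our lower bounds use a single spike.

**Lemma 2.1.** *For every large $N=B^j$, there are $\approx N^a$ disjoint intervals of multipoles, called cells, and a function $g\in\mathcal F$ with the following properties.*

*(a) Each cell $I$ lies in $(N,BN)$ and has $D_I\approx N^{d-a}$. If $a>0$, each cell is a band.*

*(b) On the cells, $\omega(\ell)=b^2(\ell/N)$ lies in $[c,1-c]$ for a constant $c>0$. Also $\omega(\ell)-\omega(\ell+1)\approx1/N$ for consecutive elements of a cell.*

*(c) $g=\sum_\ell\gamma_\ell Z_\ell(\cdot,x_0)$, where $\gamma_\ell=0$ outside the cells, and*
$$|\gamma_\ell|\lesssim N^{-t-d/2},\qquad\|g_I\|^2\lesssim N^{-2t-a},\qquad\|g\|\approx N^{-t},\qquad\|g\|_{p'}\lesssim N^{s_0-2t}.$$

Only the levels $j$ and $j+1$ meet a cell $I\subset I_\nu$. Hence every global rule satisfies

$$(\hat f_\tau)_I=v\hat P_I,\qquad v=\tau_{j,\nu}\,\omega+\tau_{j+1,\nu}(1-\omega).\tag{7}$$

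Moreover, by Hölder's inequality,

$$|\langle h,g\rangle|\lesssim N^{s_0}\|h\|_p\,\|g\|^2\qquad\text{for all }h\in L^p.\tag{8}$$

## 3. Global thresholding with narrow bands

### 3.1. The observational noise

Let $V$ be the space of polynomials of degree at most $C_0n^{1/(2t)}$, where $C_0$ is a large constant. Its dimension is $K\approx n^{d/(2t)}$, and $d/(2t)<1$. All empirical multipoles used in the proofs lie in $V$. Denote their sum over all degrees in $V$ by $\hat P_V$, and put $\sigma_n=\sigma/\sqrt{2n}$.

Given the design $X=(X_i)$, the vector $\hat P_V$ is Gaussian with mean $\mu$ and covariance $\sigma^2\hat G/n$, where

$$\mu=\frac1n\sum_if(X_i)Z_V(\cdot,X_i),\qquad\hat G=\frac1n\sum_iZ_V(\cdot,X_i)\otimes Z_V(\cdot,X_i).$$

Let $\Omega$ be the event that all eigenvalues of $\hat G$ lie in $[1/2,2]$.

**Proposition 3.1.** *The probability of $\Omega^c$ decays faster than any power of $n$. The following statements hold uniformly in $f\in\mathcal F$.*

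*(i) For $h\in V$ and fixed $k\ge2$,*
$$\mathrm E|\langle\hat P_V-f,h\rangle|^k\lesssim n^{-k/2}\|h\|^k,\qquad\Pr\Big(|\langle\hat P_V-f,h\rangle|>C\|h\|\sqrt{\tfrac{\ln n}n}\Big)\lesssim n^{-2}.$$

*(ii) The pair $(X,\hat P_V)$ can be realized so that $\hat P_V=f_V+\sigma_nW+U$ on $\Omega$. Here $W$ is a standard Gaussian vector of $V$, independent of $(X,U)$, and $\mathrm E|\langle U,h\rangle|^p\lesssim n^{-p/2}\|h\|^p$ for $h\in V$.*

*(iii) Let $\hat P_E$ be the projection of $\hat P_V$ onto a fixed subspace $E$ of dimension $D$. For $0<\lambda<1$,*
$$\Pr\big(\|\hat P_E\|^2\le\lambda\sigma_n^2D\big)\le(\lambda e^{1-\lambda})^{D/2}+\Pr(\Omega^c).$$

### 3.2. The ideal selection

Let $a>0$. We abbreviate the subscript $I_\nu$ to $\nu$, and put $y_\nu=\|f_\nu\|/\sigma_n$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function.

A spike spreads its energy over many bands and may be invisible in each of them. Suppose that such a band is kept only when its noise happens to point in the direction of $f_\nu$. With the right selection probability, the selection bias exactly restores, on average, the signal lost in the discarded bands. The retained noise adds up coherently at the spike and incoherently elsewhere. A concentrated bias is thus replaced by a diffuse error, which is advantageous for large $p$.

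**Proposition 3.2.** *Consider a nonempty family of bands with $\mathcal H_\nu\subset V$. For $A\subset\mathbb R$ compact, let*
$$\mathcal E(A)=\Big(\mathrm E\min_{\tau_\nu\in A}\Big\|\sum_\nu(\tau_\nu\hat P_\nu-f_\nu)\Big\|_p^p\Big)^{2/p}.$$

*(i) We have*
$$n\,\mathcal E([0,1])\lesssim1+\sum_\nu D_\nu\min(1,y_\nu^2).$$

*(ii) For $z\ge1$, let $\tilde D_\nu=\max(D_\nu,z^p)$. Let $\pi_\nu=1$ if $y_\nu>\varphi(z)$, and $\pi_\nu=y_\nu/z$ otherwise. Then, uniformly in $z$,*
$$n\,\mathcal E(\{0,1\})\lesssim\max_\nu\tilde D_\nu+\sum_\nu\pi_\nu\tilde D_\nu.$$

### 3.3. The estimation procedure

The ideal weights depend on both $f$ and the noise. To obtain an estimator, take any pilot $\tilde f$ and a measurable minimizer

$$\hat\tau\in\arg\min_\tau\|\hat f_\tau-\tilde f\|_p$$

over weights in $[0,1]$, or in $\{0,1\}$. The first problem is convex and the second is finite. By the triangle inequality,

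$$\|\hat f_{\hat\tau}-f\|_p\le2\|\tilde f-f\|_p+\min_\tau\|\hat f_\tau-f\|_p.\tag{9}$$

This holds for every sample, so no sample splitting is needed. The minimization does not involve $s$, $r$, $q$ or $\sigma$. With the pilot of [17], it therefore attains the rates of Theorems 1.1 and 1.2 adaptively, up to logarithms.

## 4. Examples

In each example, the exponent $\alpha$ corresponds to a risk $n^{-\alpha+o(1)}$.

**Example 4.1.** For the Sobolev space $H^2(\mathbb S^2)$, the best exponents are as follows.

| $p$ | 2 | 4 | 6 | 10 | 20 |
|---|---|---|---|---|---|
| Linear, levelwise or separable rules | 1/3 | 3/10 | 2/7 | 3/11 | 11/42 |
| Selection of whole multipoles | 1/3 | 3/10 | 3/10 | 3/10 | 11/40 |
| All estimators | 1/3 | 1/3 | 1/3 | 3/10 | 11/40 |

**Example 4.2.** For $H^{5/4}(\mathbb S^2)$ and $p=6$, four different exponents occur:
$$\frac7{38}<\frac7{34}<\frac3{14}<\frac7{30}.$$
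They belong, in order, to levelwise rules, selection of multipoles, shrinkage of multipoles and unrestricted estimators.

**Example 4.3.** On the circle with $r=2$, we have $s_1=t=s>1/2$. Selecting whole Fourier frequencies therefore attains the minimax exponent over $H^s(\mathbb S^1)$ for each $p\in[2,\infty)$. Thresholding each frequency by its own modulus misses this exponent for every $p>2$.

## 5. Proofs

### 5.1. Proofs of the main results

Take $g$ from Lemma 2.1 with $N\approx n^{1/(2t)}$. The laws of the sample under $g$ and $-g$ have Kullback–Leibler divergence $2n\|g\|^2/\sigma^2\lesssim1$, while $\|g\|_p\gtrsim N^{-s_0}$ by (8). The two-point bound [21, Theorem 2.2] gives

$$R_n^*\gtrsim n^{-s_0/(2t)}.\tag{10}$$

**Proof of the upper bounds in Theorems 1.1–1.3.** First take $\tau_{j,\nu}=\mathbf 1\{B^j\le N\}$ with $N=n^{1/(2s_0+d)}$. The bias is $\lesssim N^{-s_0}$ by (5). The stochastic error at $x$ is $\langle\hat P_V-f,h_x\rangle$ for some $h_x\in V$ with $\|h_x\|^2\lesssim N^d$. By Proposition 3.1(i), the risk is

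$$\lesssim N^{-s_0}+(N^d/n)^{1/2}\approx n^{-\alpha_0}.$$

This rule belongs to all the classes considered. It gives the upper bounds in Theorem 1.3, and those in Theorems 1.1 and 1.2 when $ap\le2d$.

Now let $ap>2d$. Put $N_*=n^{1/(2t+a)}$, so that $N_*^d/n=n^{-2\alpha_a}$. Choose a pilot with maximal risk at most $2R_n^*$. It remains to bound the last term in (9).

For a cutoff $N_*\le L\le n^{1/(2t)}$, set $\tau_{j,\nu}=\tau_\nu$ for $\nu\le L^a$, and let the other weights vanish. The bands involved lie below $2^{1/a}L\le B^{J_n}$, where the squared windows sum to one. Hence

$$\hat f_\tau=\hat P_0+\sum_{\nu\le L^a}\tau_\nu\hat P_\nu.\tag{11}$$

By (6) and (9), the class with weights in $A$ has risk

$$\lesssim R_n^*+L^{-s_0}+n^{-1/2}+\sup_{f\in\mathcal F}\mathcal E(A)^{1/2}.\tag{12}$$

For dyadic $N$, there are $\lesssim N^a$ bands with $N\le\nu^{1/a}<2N$, and each has $D_\nu\approx N^{d-a}$. On this group, (6) and the Cauchy–Schwarz inequality give $\sum y_\nu^2\lesssim nN^{-2t}$ and $\sum y_\nu\lesssim\sqrt n\,N^{a/2-t}$. Write

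$$M(N)=\sqrt n\,N^{d-a/2-t}=N_*^d\,(N/N_*)^{d-a/2-t}.$$

Using $2t+a>d$ and $L^t\le\sqrt n$, we obtain

$$\sum_\nu D_\nu\min(1,y_\nu^2)\lesssim\sum_N\min(N^d,nN^{d-a-2t})\lesssim N_*^d,\tag{13}$$

$$\sum_\nu D_\nu\min(1,y_\nu)\lesssim\sum_{N\le L}\min\{N^d,M(N)\},\qquad\max_\nu D_\nu\lesssim L^{d-a}\le L^{-a/2}M(L).\tag{14}$$

*Shrinkage.* Take $L=n^{1/(2t)}$, so that $L^{-s_0}\lesssim R_n^*$ by (10). Proposition 3.2(i) and (13) give $\mathcal E([0,1])\lesssim N_*^d/n$, as required.

*Hard thresholding with $t\ge d-a/2$.* Take the same $L$ and $z=1$, so that $\pi_\nu\lesssim\min(1,y_\nu)$. Both quantities in (14) are $\lesssim N_*^d$ if $t>d-a/2$, and $\lesssim N_*^d\ln n$ in the case of equality. Proposition 3.2(ii) gives the upper bounds in Theorem 1.2(i) and (iii).

*Hard thresholding with $t<d-a/2$.* Here $a<d$, since $t>d/2$. Put

$$u=t+\frac{2d}p-\frac a2,\qquad L=\min\{n^{1/(2t)},(n\ln n)^{1/(2u)}\}.$$

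Since $0<u<t+a/2$, the ratio $L/N_*$ grows at least as a power of $n$. Thus $M(L)\ge n^{2\delta}N_*^d$ for some $\delta>0$. Take $z^2=\delta\ln n$. Then

$$\sum_\nu\pi_\nu\tilde D_\nu\le z^p\,\#\{\nu:D_\nu<z^p\}+\varphi(z)^{-2}\sum_\nu D_\nu\min(1,y_\nu^2)+\frac1z\sum_\nu D_\nu\min(1,y_\nu).$$

The first term is bounded by a power of $\ln n$, because $D_\nu\approx\nu^{d/a-1}$. The second is $\lesssim n^\delta N_*^d$ by (13), and the third is $\lesssim M(L)/\sqrt{\ln n}$ by (14). The last bound also dominates $\max_\nu\tilde D_\nu$. Since $d-a/2-t=u-2s_0$,

$$\mathcal E(\{0,1\})\lesssim\frac{M(L)}{n\sqrt{\ln n}}=\frac{L^{u-2s_0}}{\sqrt{n\ln n}}\le L^{-2s_0}.$$

Together with (10) and (12), this gives the upper bound in Theorem 1.2(ii). ∎

**Proof of the lower bounds in Theorems 1.1 and 1.2(i), (iii).** Every class has risk at least $R_n^*$, and $\mathcal T_a\subset\mathcal S_a\subset\mathcal G_a$. It therefore suffices to prove $R_n(\mathcal G_a)\gtrsim n^{-\alpha_a}$.

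Let $\kappa=\max(d/p,a/2)\le d/2$. Take $f=g$ with $N\approx n^{1/(2t+2\kappa)}$. Then

$$n\|g\|^2\approx N^{2\kappa},\qquad n^{-\alpha_a}\approx N^{-t+d/2-\kappa}.$$

*Case 1: $\kappa=d/2$.* For $g_\ell\ne0$, let $\hat P_\ell^\perp$ be the component of $\hat P_\ell$ orthogonal to $g_\ell$. The degree-$\ell$ component of any global rule lies on the line through $\hat P_\ell$. Hence

$$\|\hat f_\tau-g\|^2\ge\sum_\ell\|g_\ell\|^2\,\frac{\|\hat P_\ell^\perp\|^2}{\|\hat P_\ell\|^2}.$$

Here $\|g_\ell\|^2\lesssim D_\ell/n$, so Proposition 3.1(i) gives $\mathrm E\|\hat P_\ell\|^2\lesssim D_\ell/n$. Since $D_\ell\ge2$, part (iii) with $\lambda=1/2$ gives $\mathrm E\|\hat P_\ell^\perp\|\gtrsim(D_\ell/n)^{1/2}$. By the Cauchy–Schwarz inequality,

$$\mathrm E\frac{\|\hat P_\ell^\perp\|^2}{\|\hat P_\ell\|^2}\ge\frac{(\mathrm E\|\hat P_\ell^\perp\|)^2}{\mathrm E\|\hat P_\ell\|^2}\gtrsim1.$$

As $p\ge2$, the risk is $\gtrsim\|g\|\approx n^{-\alpha_a}$.

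*Case 2: $\kappa<d/2$.* Now $a<d$. Let $\Pi$ be the orthogonal projection onto the span of the functions $\hat P_I$ and $\omega\hat P_I$, as $I$ runs over the cells. We first bound $\|\Pi g\|$.

Fix a cell with endpoints $\ell_0<\ell_1$, and put

$$v_1=\frac{\omega-\omega(\ell_0)}{\omega(\ell_1)-\omega(\ell_0)},\qquad v_0=1-v_1,\qquad I^i=\{\ell\in I:v_i(\ell)\ge2/3\}.$$

By Lemma 2.1(b), $0\le v_i\le1$ on $I$ and $|I^i|\approx|I|$. Every $v\in\operatorname{span}(1,\omega)$ equals $v(\ell_0)v_0+v(\ell_1)v_1$. If $|v(\ell_i)|$ is the larger of the two endpoint values, then $|v|\ge|v(\ell_i)|/3$ on $I^i$. Therefore

$$\|\Pi g_I\|=\sup_v\frac{|\langle v\hat P_I,g\rangle|}{\|v\hat P_I\|}\le3\,\frac{|\langle v_0\hat P_I,g\rangle|+|\langle v_1\hat P_I,g\rangle|}{\min_i\|\hat P_{I^i}\|}.$$

For a singleton cell the same bound holds with $v_i=1$ and $I^i=I$.

By Proposition 3.1(iii) and a union bound, all squared denominators are $\gtrsim N^{d-a}/n$ with probability tending to one. By part (i), the sum of the squared numerators has expectation

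$$\lesssim\sum_I\Big(\|g_I\|^4+\frac{\|g_I\|^2}n\Big)\lesssim\frac{\|g\|^2}n\,(N^{2\kappa-a}+1).$$

Since $a\le2\kappa$, Markov's inequality shows that

$$\|\Pi g\|\lesssim N^{\kappa-d/2}\|g\|$$

with probability at least $1/2$. On this event, $h=g-\Pi g$ satisfies

$$\langle g,h\rangle\ge\tfrac12\|g\|^2,\qquad\|h\|_{p'}\le\|g\|_{p'}+\|\Pi g\|\lesssim N^{-t-d/2+\kappa}.$$

By (7), $h$ is orthogonal to $\hat f_\tau$ for every $\tau$. Consequently, simultaneously for all weights,

$$\|\hat f_\tau-g\|_p\ge\frac{\langle g,h\rangle}{\|h\|_{p'}}\gtrsim N^{-t+d/2-\kappa}.\qquad∎$$

**Proof of the lower bound in Theorem 1.2(ii).** Let $u$ be as above. If $ap\ge4d$, then $u\le t$ and the claim follows from (10).

Otherwise $t<u<t+a/2$. Take $f=g$ with $N^u\approx\sqrt{n\ln n}$, so that $n\|g_I\|^2\lesssim1$ for every cell. By (7), a hard rule acts on each cell through one of the multipliers $0$, $\omega$, $1-\omega$ and $1$.

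Recall that $a<d$. By Proposition 3.1(i) and (iii), with probability tending to one, every cell and each of the three nonzero multipliers $v$ satisfy

$$|\langle v\hat P_I,g\rangle|\lesssim N^{-t-a/2}\sqrt{\frac{\ln n}n},\qquad\|v\hat P_I\|^2\gtrsim\frac{N^{d-a}}n.$$

Work on this event. If $\langle\hat f_\tau,g\rangle\le\|g\|^2/2$, then (8) gives $\|\hat f_\tau-g\|_p\gtrsim N^{-s_0}$.

If instead $\langle\hat f_\tau,g\rangle>\|g\|^2/2$, the first inequality forces $\gtrsim N^{a/2-t}\sqrt{n/\ln n}$ cells to have a nonzero multiplier. The second then gives

$$\|\hat f_\tau\|^2\gtrsim\frac{N^{d-a/2-t}}{\sqrt{n\ln n}}\approx N^{-2s_0}.$$

Since $p>2$, we have $\|g\|=o(N^{-s_0})$, and so $\|\hat f_\tau-g\|_p\ge\|\hat f_\tau\|-\|g\|\gtrsim N^{-s_0}$. In both cases the loss is $\gtrsim(n\ln n)^{-s_0/(2u)}$. ∎

**Proof of the lower bounds in Theorem 1.3.** Take $N\approx n^{1/(2s_0+d)}$, so that $N^{-s_0}\approx(N^d/n)^{1/2}\approx n^{-\alpha_0}$. We may assume that the maximal risk of $\hat f$ is at most $\delta N^{-s_0}$ for a small constant $\delta$. By (8),

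$$\mathrm E_f\langle\hat f,f\rangle\ge\tfrac12\|g\|^2\quad\text{whenever }f\text{ is a rotation of }g\text{ or of }-g.\tag{15}$$

*Linear estimators.* Let $\hat f=\sum_iY_iw_i$. Averaging (15) over the centre $x_0$ of the spike gives

$$\tfrac12\|g\|^2\le\mathrm E\sum_i\Big\langle w_i,\sum_\ell\gamma_\ell^2Z_\ell(\cdot,X_i)\Big\rangle\le\Big(\mathrm E\sum_i\|w_i\|^2\Big)^{1/2}\Big(n\sum_\ell\gamma_\ell^4D_\ell\Big)^{1/2}.$$

Since $\sum_\ell\gamma_\ell^4D_\ell\lesssim N^{-d}\|g\|^4$, the squared risk is at least $\sigma^2\,\mathrm E\sum_i\|w_i\|^2\gtrsim N^d/n$.

*Separable rules.* By Theorem 1.1 we may assume $ap>2d$. Then $n\|g\|^2\approx N^{2d/p}$ and $n\|g_I\|^2\lesssim1$. For a cell $I=I_\nu$, put

$$S_I=\langle\hat f_I,g\rangle,\qquad\tau_I=\max(\tau_{j,\nu},\tau_{j+1,\nu}).$$

Write $\mathrm E_\pm$ for expectation under $\pm g$. Let $Q_\pm$ be the corresponding laws of $(X,\hat P_I)$, and let $H_I^2=\int(\sqrt{dQ_+}-\sqrt{dQ_-})^2$.

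Given a design in $\Omega$, the two laws of $\hat P_I$ are Gaussian with means $\pm\mu_I$ and a common covariance bounded below by $\sigma_n^2$. Bounding the conditional Hellinger distance by the Kullback–Leibler divergence, and using (3), we get

$$H_I^2\lesssim\Pr(\Omega^c)+n\,\mathrm E\|\mu_I\|^2\le\Pr(\Omega^c)+n\|g_I\|^2+D_I\|g\|^2.$$

Hence $\sum_IH_I^2\lesssim n\|g\|^2$.

By (7), $|S_I|\le\tau_I\big(|\langle\omega\hat P_I,g\rangle|+|\langle(1-\omega)\hat P_I,g\rangle|\big)$. The Cauchy–Schwarz inequality, Proposition 3.1(i) with $k=4$, and $\tau_I\le1$ give

$$\mathrm E_\pm S_I^2\lesssim(\mathrm E_\pm\tau_I^2)^{1/2}\,\frac{N^{-a}\|g\|^2}n.$$

By separability, $S_I$ is a function of $(X,\hat P_I)$. Therefore

$$|\mathrm E_+S_I-\mathrm E_-S_I|\le H_I\,(2\mathrm E_+S_I^2+2\mathrm E_-S_I^2)^{1/2}.$$

Summing over the cells and using (15),

$$\|g\|^4\le\Big\{\sum_I(\mathrm E_+S_I-\mathrm E_-S_I)\Big\}^2\lesssim\|g\|^4N^{-a}\sum_{I,\pm}(\mathrm E_\pm\tau_I^2)^{1/2}.$$

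There are $\approx N^a$ cells, so $\sum_I\mathrm E\tau_I^2\gtrsim N^a$ under one of the two signs. Fix that sign.

Lemma 2.1(b) gives $\|\hat f_I\|\ge c\,\tau_I\|\hat P_I\|$. By Proposition 3.1(iii), for a sufficiently small constant $\lambda$,

$$\mathrm E\|\hat f\|^2\gtrsim\lambda\,\frac{N^{d-a}}n\sum_I\big\{\mathrm E\tau_I^2-\sqrt{e\lambda}-\Pr(\Omega^c)\big\}\gtrsim\frac{N^d}n.$$

Since $\|g\|=o(N^{-s_0})$, the risk is $\gtrsim N^{-s_0}$. ∎

**Proof of Corollary 1.4.** If $ap\le2d$, then $\alpha_a=\alpha_0$. If $ap>2d$, each of $\alpha_a$, $s_0/(2u)$ and $\alpha^*$ exceeds $\alpha_0$. This proves (i).

For (ii), take $a=1$. The condition $p>4t+2$ is equivalent to $\alpha_1>s_0/(2t)$, and $p>4d$ gives $u<t$. By (10), all the upper bounds in Theorem 1.2 are then $\lesssim R_n^*$. They were obtained with rules of the form (11), to which the minimization in Section 3.3 can be restricted. Such rules are sums of whole empirical multipoles. ∎

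### 5.2. Proofs of the auxiliary results

**Proof of Lemma 2.1.** We have $b^2(1)=1$ and $b^2(B)=0$. Hence there is a nondegenerate interval $[x_1,x_2]\subset(1,B)$ on which $0<b^2<1$ and $(b^2)'<0$.

For $a=0$, take the single cell $\mathbb N\cap[Nx_1,Nx_2]$. For $a>0$, take the bands contained in $[Nx_1,Nx_2]$, which have cardinality $\approx N^{1-a}$. Properties (a) and (b) follow.

Fix a nonzero $\chi\in C_c^\infty(x_1,x_2)$, and put $\gamma_\ell=c_0N^{-t-d/2}\chi(\ell/N)$. For large $N$ the cells cover the support of this sequence. Orthogonality and (4) give (c), together with $\|g\|_r\lesssim c_0N^{-s}$. Only two levels of $g$ are nonzero, so $g\in\mathcal F$ if the constant $c_0$ is small enough. ∎

**Proof of Proposition 3.1.** The operator $\hat G$ is a sum of independent positive operators of norm $K/n$, and its mean is the identity. The matrix Chernoff inequality [20, Theorem 1.1] gives $\Pr(\Omega^c)\le2Ke^{-cn/K}$.

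Rosenthal's inequality states that, for independent centred variables and $k\ge2$,

$$\mathrm E\Big|\sum_i\xi_i\Big|^k\lesssim\Big(\sum_i\mathrm E\xi_i^2\Big)^{k/2}+\sum_i\mathrm E|\xi_i|^k.$$

We have $\langle\hat P_V,h\rangle=n^{-1}\sum_iY_ih(X_i)$, and $\|h\|_k^k\le K^{k/2-1}\|h\|^k$ by (3). Since $f$ is bounded and $K\le n$, the moment bound in (i) follows. The same argument bounds the moments of $\langle\mu-f,h\rangle$.

By Bernstein's inequality, outside an event of probability $O(n^{-2})$,

$$|\langle\mu-f,h\rangle|\lesssim\|h\|\Big(\sqrt{\frac{\ln n}n}+\frac{\sqrt K\ln n}n\Big)\lesssim\|h\|\sqrt{\frac{\ln n}n}.$$

Given a design in $\Omega$, the variable $\langle\hat P_V-\mu,h\rangle$ is centred Gaussian with variance at most $2\sigma^2\|h\|^2/n$. This completes (i).

For (ii), let $W$ and $W'$ be independent standard Gaussian vectors of $V$, independent of $X$. Put

$$U=\mu-f_V+\sigma n^{-1/2}\big(\hat G-\tfrac12\mathrm{Id}\big)^{1/2}W'$$

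on $\Omega$, and $U=0$ elsewhere. On $\Omega$, the vector $f_V+\sigma_nW+U$ has the required conditional Gaussian law. The moment bound for $U$ follows from the bound for $\mu-f_V$ and from $\|\hat G\|\le2$.

For (iii), condition on $(X,U)$. By Anderson's inequality, a shift cannot increase the standard Gaussian measure of a centred ball. The claim then follows from the Chernoff bound $\Pr(\chi_D^2\le\lambda D)\le(\lambda e^{1-\lambda})^{D/2}$. ∎

**Proof of Proposition 3.2.** The quantity $\mathcal E(A)$ depends only on $f$ and the law of $\hat P_V$. We may therefore use the realization in Proposition 3.1(ii), and bound the minimum using weights that depend on $W$ and on auxiliary randomness. On $\Omega^c$, zero weights have loss at most $\sqrt K\|f\|$. This contributes $O(1/n)$ to $\mathcal E(A)$.

*Step 1: unbiased weights.* In case (i), put $z=1$. Write $f_\nu=\sigma_ny_\nu e_\nu$, where $e_\nu$ is a unit vector of $\mathcal H_\nu$. Decompose $W_\nu=\zeta_\nu e_\nu+W_\nu^\perp$ orthogonally.

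If $y_\nu>\varphi(z)$, set $\tau_\nu=1$. Otherwise set

$$\tau_\nu=\eta_\nu\mathbf 1\{\zeta_\nu>z\},\qquad\theta_\nu=\frac{y_\nu}{y_\nu\bar\Phi(z)+\varphi(z)}\in[0,1].$$

In case (i), $\eta_\nu=\theta_\nu$. In case (ii), the $\eta_\nu$ are Bernoulli variables with means $\theta_\nu$, independent of each other and of everything else. In both cases,

$$\mathrm E\{\tau_\nu(f_\nu+\sigma_nW_\nu)\}=\theta_\nu\sigma_n\{y_\nu\bar\Phi(z)+\varphi(z)\}e_\nu=f_\nu.$$

Thus the random functions $\xi_\nu=\tau_\nu(f_\nu+\sigma_nW_\nu)-f_\nu$ are independent and centred. On $\Omega$, the total error is $\sum_\nu\xi_\nu+\sum_\nu\tau_\nu U_\nu$.

*Step 2: moments of the error.* For $z\ge1$ we have $\mathrm E(\zeta_\nu^k\mid\zeta_\nu>z)\lesssim z^k$. The Gaussian variable $W_\nu^\perp(x)$ is independent of $\tau_\nu$ and has variance at most $D_\nu$. Since centring changes a $k$th moment bound by at most a factor $2^k$,

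$$\mathrm E|\xi_\nu(x)|^k\lesssim\sigma_n^k\,\mathrm E\tau_\nu^k\,\big\{z^k|e_\nu(x)|^k+D_\nu^{k/2}\big\},\qquad k=2,p.$$

This also holds when $y_\nu>\varphi(z)$, because then $\xi_\nu=\sigma_nW_\nu$. By (3),

$$z^2\|e_\nu\|_p^2\le z^2D_\nu^{1-2/p}\le\tilde D_\nu.$$

Apply Rosenthal's inequality at each $x$, integrate, and use Minkowski's inequality in $L^{p/2}$. This gives

$$\mathrm E\Big\|\sum_\nu\xi_\nu\Big\|_p^p\lesssim n^{-p/2}Q,\qquad Q=\Big(\sum_\nu\tilde D_\nu\,\mathrm E\tau_\nu^2\Big)^{p/2}+\sum_\nu\tilde D_\nu^{p/2}\,\mathrm E\tau_\nu^p.$$

Next, $\sum_\nu\tau_\nu U_\nu(x)=\langle U,\sum_\nu\tau_\nu Z_\nu(x,\cdot)\rangle$, and $U$ is independent of the weights. Conditioning on the weights, and then using Rosenthal's inequality for nonnegative variables, we obtain

$$\mathrm E\Big\|\sum_\nu\tau_\nu U_\nu\Big\|_p^p\lesssim n^{-p/2}\,\mathrm E\Big(\sum_\nu\tau_\nu^2D_\nu\Big)^{p/2}\lesssim n^{-p/2}Q.$$

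*Step 3: bounds on $Q$.* In case (i), we have $\tilde D_\nu=D_\nu$ and $\tau_\nu\lesssim\min(1,y_\nu)$. Hence

$$Q^{2/p}\lesssim\sum_\nu D_\nu\min(1,y_\nu^2).$$

In case (ii), the inequality $\bar\Phi(z)\le\varphi(z)/z$ gives $\mathrm E\tau_\nu^2=\mathrm E\tau_\nu^p\le\pi_\nu$. Therefore

$$Q\le\Big(\sum_\nu\pi_\nu\tilde D_\nu\Big)^{p/2}+\big(\max_\nu\tilde D_\nu\big)^{p/2-1}\sum_\nu\pi_\nu\tilde D_\nu\le2\Big(\max_\nu\tilde D_\nu+\sum_\nu\pi_\nu\tilde D_\nu\Big)^{p/2}.\qquad∎$$
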